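# How Many Variables Can One Factor Be Found to Explain? A Tight Trade-off for Very Low Rank Variable Subsets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group of variables is easy to interpret when one factor accounts for most of its variance. Ordozgoiti, Pai and Kołczyńska formalized the search for such groups: given a matrix with $n$ columns and a threshold $\tau$, find the largest column subset whose closeness to rank one is at least $\tau$. They proved that the problem is NP-hard and gave an algorithm whose output meets the threshold, with no guarantee on its size.

We determine how large a subset can be found in polynomial time when the columns are normalized. If the optimum has $k$ columns, our randomized algorithm finds $n\,2^{-O(n/k)}/\log n$ columns that meet the threshold, with no slack. Under the randomized Exponential Time Hypothesis, the exponent is optimal up to a constant factor for every fixed $\tau\in(0,1)$.

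The problem therefore has a transition at $k=\Theta(n/\log n)$. Above it, one can find $n^{0.99}$ columns. Below it, one cannot find $n^{0.01}$. In particular, no polynomial-time algorithm achieves an approximation ratio of $n^{1-\varepsilon}$.

**KEYWORDS:** variable selection, dimensionality reduction, stable rank, approximation algorithms, hardness of approximation

## 1 INTRODUCTION

An analyst faced with thousands of variables often wants to know which of them measure the same thing. A factorization of the whole data matrix answers this only indirectly. A more direct approach is to look for a large set of columns that is nearly of rank one.

Ordozgoiti, Pai and Kołczyńska [20] developed this approach using *closeness-to-rank-one* (CRO), the fraction of the squared Frobenius norm of a matrix that its top singular value accounts for. They posed two problems: maximize the CRO for a given size, and maximize the size for a given CRO. For the first, they proved an approximation guarantee on unit-norm columns. For the second, which underlies their exploratory analysis of survey data, they proposed the algorithm LARGEST, which guarantees only that the threshold is met. They listed stronger guarantees as future work.

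**Example 1.** Take $n$ unit columns whose pairwise inner products all equal $\tau$. The whole matrix has CRO above $\tau$. LARGEST uses one of the columns as the factor, so it accepts $j$ columns only if $1+(j-1)\tau^2\ge j\tau$, that is, $j\le 1+1/\tau$. At $\tau=0.75$ it returns two columns, however large $n$ is.

An SVD would solve this particular instance, but the example shows the general difficulty. When a large subset barely meets the threshold, a small error in the factor can lose nearly all of it.

**Our approach.** We treat the density of the optimum as a parameter. Our algorithm repeatedly halves its uncertainty about the optimal factor. At each scale, either the remaining error lies near a subspace of dimension $O(n/k)$, which can be searched, or the data vary in so many directions that a random step already gives a large feasible subset. Our lower bound constructs data on which nothing substantially better than such a random step is possible.

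**Contribution.** Let $k$ be the optimal size. The lower bounds assume the randomized Exponential Time Hypothesis and hold for every fixed rational $\tau\in(0,1)$.

- We give a polynomial-time algorithm that finds $n\,2^{-O(n/k)}/\log n$ columns with CRO at least $\tau$ (Theorem 2). For $k=\Omega(n)$ this is an $O(\log n)$-approximation.
- We prove a matching lower bound (Theorem 1). For $\log\log n\le n/k\le\log n$, the best size that can be guaranteed in polynomial time is $n\,2^{-\Theta(n/k)}$.
- For some constant $c>0$, it is hard to find $2^{(\log n)^{1/2+\varepsilon}}$ feasible columns even when $cn/\log n$ exist. Thus the trivial ratio $n$, obtained by returning one column, cannot be improved to $n^{1-\varepsilon}$.

The results are theoretical, and we have not optimized the constants.

## 2 BACKGROUND AND RELATED WORK

CRO was introduced by Kim and Choi [17] and is the reciprocal of the stable rank. For the size-maximization problem, we know of no earlier result beyond the NP-hardness proof and the algorithm of [20]. Ciaperoni, Gionis and Mannila [10] solve a variant in which the factor must be a data vector and each selected vector must be close to it. Ipsen and Saibaba [15] rule out an approximation scheme for the opposite task of maximizing the stable rank.

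For unit columns and a fixed size, maximizing CRO is sparse PCA. Chan, Papailiopoulos and Rubinstein [7] rule out constant-factor approximations for sparse PCA under the Small-Set Expansion Hypothesis. Hopkins and Li [13] use that hypothesis to show that subsets with an unusual mean are hard to detect, and Bhattiprolu [6] proves almost-polynomial hardness for subspace distortion. These results concern the value of a solution, whereas we need a nearly linear gap in its size. The strict threshold is essential. If CRO $\tau-\varepsilon$ is acceptable for a fixed $\varepsilon$, the full optimal size can be attained in polynomial time by random projection and enumeration, as in [2].

Our lower bound starts from the hardness of finding a rank-one matrix in a subspace. This is due to Aaronson et al. [1] and Harrow and Montanaro [12]; see [5] for the subspace formulation. Barak et al. [4] transferred it to the $2\to4$ norm through fourth moments of products of random vectors. We extend that idea to polynomials of growing degree and moments of order $\log n$. For this we use the principle that Gaussian polynomials with small contractions behave like Gaussian variables [11, 18, 19].

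Our algorithm also draws on earlier ideas. These are enumeration in a leading eigenspace [21], short candidate lists and programs for sums of top eigenvalues from list-decodable estimation [8, 9], reweighting in the manner of Pietsch factorization [23], and rounding by Gaussian tails [16]. The new step is a dichotomy that holds at every scale (Lemma 8), which lets us meet the threshold without slack.

## 3 PROBLEM STATEMENT

### 3.1 Notation

The input $A\in\mathbb R^{m\times n}$ has columns $a_1,\dots,a_n$, and $A_S$ is its submatrix on the column set $S$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor. For a random variable, $\|f\|_p=(\mathbb E|f|^p)^{1/p}$. We put $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The logarithm $\log$ is binary.

### 3.2 Preliminaries

**Definition 1 (CRO [17]).** For a nonzero matrix $U$, let $\rho(U)=\|U\|_2^2/\|U\|_F^2$.

As in the guarantee and the experiments of [20], the columns of $A$ are scaled to unit norm. Then

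$$\rho(A_S)=\max_{\|u\|=1}\frac1{|S|}\sum_{i\in S}\langle u,a_i\rangle^2 .$$

The *randomized Exponential Time Hypothesis* (rETH) says that bounded-error randomized algorithms for 3-SAT need exponential time. By sparsification [14], it excludes time $2^{o(\ell)}$ for formulas with $\ell$ clauses.

### 3.3 Formulation

Call $S$ *feasible* if $\rho(A_S)\ge\tau$.

**Problem 1 ([20, Problem 2]).** Given $A$ and $0<\tau\le1$, find a feasible set of maximum size. We denote this size by $\mathrm{OPT}$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix a rational $\tau\in(0,1)$, a number $\varepsilon>0$, and a polynomial-time computable integer function $q=q(n)$ with $30\le q\le\log n$ for large $n$. Under rETH, no randomized polynomial-time algorithm distinguishes*

$$\mathrm{OPT}\ge \frac{cn}{q}\qquad\text{from}\qquad \mathrm{OPT}\le n2^{-q}+2^{(\log n)^{1/2+\varepsilon}}.$$

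*This holds for integer matrices whose columns all have the same norm.*

The proof occupies the rest of this section.

### 3.4 A subspace with or without a rank-one matrix

The first lemma is essentially known [1, 12]. We prove it because we need an exact, rational form. We use three published facts.

- **(F1)** [1, Lemma 12]. A 3-CNF formula with $\ell$ clauses can be converted in polynomial time into linear forms $\pm x_a\pm x_b\pm x_c\pm x_d$ in $N\le\ell\operatorname{polylog}\ell$ variables, with each variable in $O(1)$ forms. If the formula is satisfiable, all the forms vanish at some $z\in\{\pm1\}^N$. Otherwise, $\Omega(N)$ forms are nonzero at each such $z$.
- **(F2)** The product test [12], with the bound of [22]. For a unit $a\in(\mathbb C^N)^{\otimes t}$, let $\omega=\max|\langle a,\psi_1\otimes\dots\otimes\psi_t\rangle|^2$ over unit vectors $\psi_j$. The projection of $a\otimes a$ onto the tensors fixed by all transpositions $(j,t+j)$ has squared norm at most $(2+\omega^2)/3$.
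- **(F3)** [3]. If $a$ is symmetric, this maximum is attained with $\psi_1=\dots=\psi_t$.

**Lemma 1.** *Given a 3-CNF formula with $\ell$ clauses and an integer $b\ge1$, one can compute, in time polynomial in $\ell$ and $D$, a rational basis of a subspace $\mathcal L\subseteq\mathbb R^{D\times D}$ with $\log D\le b\sqrt\ell\operatorname{polylog}\ell$, such that:*

1. *if the formula is satisfiable, then $uu^T\in\mathcal L$ for some unit vector $u$;*
2. *otherwise, $\rho(U)\le2^{-b}$ for every nonzero $U\in\mathcal L$.*

*Proof.* Let $Q_1,Q_2,\dots$ be the squares of the forms in (F1), together with the forms $x_a^2-x_b^2$ for the edges $ab$ of a constant-degree expander on the variables. We identify each $Q_j$ with its symmetric matrix. Let $V_p$ be the space of symmetric tensors in $(\mathbb C^N)^{\otimes p}$ whose contraction with every $Q_j$ vanishes. It is defined by rational equations, and in the satisfiable case it contains $z^{\otimes p}$. In Steps 1–4 we assume the formula is unsatisfiable.

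*Step 1: every unit $\psi\in\mathbb C^N$ satisfies*

$$\kappa:=\sum_j|Q_j(\psi)|^2=\Omega\Big(\sum_i|\psi_i|^4\Big)=\Omega(1/N).\tag{1}$$

Let $\zeta^2$ be the mean of the numbers $\psi_i^2$, and let $E=\sum_i|\psi_i^2-\zeta^2|^2$. Expansion gives $E=O(\kappa)$. Choose signs $z_i$ that minimize the moduli of $e_i=\psi_i-z_i\zeta$. Then $|e_i|^2\le|\psi_i^2-\zeta^2|$, so $\sum_i|e_i|^4\le E$.

Each linear form $f$ that is nonzero at $z$ satisfies $2|\zeta|\le|f(\psi)|+|f(e)|$. Summing fourth powers over these $\Omega(N)$ forms gives $N|\zeta|^4=O(\kappa+E)$. Since $\sum_i|\psi_i|^4=E+N|\zeta|^4$, we obtain (1).

*Step 2: $V_p$ is far from tensor powers.* Let $K=\sum_jQ_j(\psi)Q_j$, and decompose it as

$$K=\kappa\,\psi\otimes\psi+\psi\otimes v+v\otimes\psi+K',$$

where $v\perp\psi$ and $K'\in\psi^\perp\otimes\psi^\perp$. Each variable occurs in $O(1)$ of the $Q_j$. Hence $\|K'\|^2\le\|K\|^2=O(\kappa)$ and, by (1),

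$$\|v\|^2\le\|K\bar\psi\|^2=O\Big(\sum_i|\psi_i|^6\Big)=O(\kappa^{3/2}).$$

The symmetrization $F$ of $K\otimes\psi^{\otimes(p-2)}$ is orthogonal to $V_p$, and

$$\|F/\kappa-\psi^{\otimes p}\|^2=\frac{4\|v\|^2}{p\kappa^2}+\frac{\|K'\|^2}{\binom p2\kappa^2}=O\Big(\frac{\sqrt N}{p}+\frac N{p^2}\Big).$$

We can therefore fix $t=O(\sqrt N)$ so that $|\langle T,\psi^{\otimes2t}\rangle|<1/2$ for all unit $T\in V_{2t}$ and all unit $\psi$.

*Step 3: $V_{2t}$ is far from rank one.* Put $H=(\mathbb C^N)^{\otimes t}$, and view a unit $T\in V_{2t}$ as a complex symmetric matrix in $H\otimes H$. By the Takagi factorization, its top singular value is $\sigma=|\langle T,a\otimes a\rangle|$ for some unit $a$ in its column space. This $a$ is a symmetric tensor.

Suppose $\sigma^2>0.9$. All transpositions fix $T$, so (F2) gives $\omega^2>0.7$. By (F3), $|\langle a\otimes a,\psi^{\otimes2t}\rangle|=\omega$ for some unit $\psi$. Since $\arccos\sqrt{0.9}+\arccos\sqrt{0.7}<\pi/3$, this contradicts Step 2. Thus $\sigma^2\le0.9$.

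*Step 4: amplification.* Let $\Pi$ project $H\otimes H$ onto $V_{2t}$. On $H^{\otimes4}$ define

$$\Lambda=(\Pi\otimes\Pi)\,S_{13}S_{24}\,(\Pi\otimes\Pi),$$

where $S_{ij}$ symmetrizes factors $i$ and $j$. This operator is positive semidefinite (PSD) and fixes $V_{4t}$ pointwise, so it dominates the projector onto $V_{4t}$.

The symmetrizer of two factors is a positive multiple of $\mathbb E[gg^*\otimes gg^*]$ for a complex Gaussian vector $g$. Hence $\Lambda=\mathbb E[Y\otimes Y]$ for a random PSD operator $Y$ on $H\otimes H$. For a unit $T\in V_{2t}$ with singular values $\sigma_i$, Step 3 gives

$$\langle T\otimes T,\Lambda(T\otimes T)\rangle=\tfrac12\Big(1+\sum_i\sigma_i^4\Big)\le0.95 .$$

By Cauchy–Schwarz and linearity, $\operatorname{tr}[\Lambda(X\otimes X')]\le0.95\operatorname{tr}X\operatorname{tr}X'$ for all PSD $X,X'$.

This bound tensorizes. For PSD $X,X'$ on $(H\otimes H)^{\otimes j}$, the partial traces $X_Y=\operatorname{tr}_1[(Y\otimes I)X]$ and $X'_Y$ are PSD. By induction,

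$$\operatorname{tr}[\Lambda^{\otimes j}(X\otimes X')]\le0.95^{j-1}\,\mathbb E[\operatorname{tr}X_Y\operatorname{tr}X'_Y]\le0.95^j\operatorname{tr}X\operatorname{tr}X'.$$

Now take $j=14b$ and $D=N^{2tj}$. Let $\mathcal L$ consist of the real tensors in $V_{4t}^{\otimes j}$, with the first half of each factor indexing rows and the second half indexing columns. In the unsatisfiable case, $|x^TUy|^2\le0.95^j\le2^{-b}$ for all unit $x,y$ and all $U\in\mathcal L$ with $\|U\|_F=1$. In the satisfiable case, take $u=(z/\sqrt N)^{\otimes2tj}$. □

### 3.5 From matrices to polynomials

Let $g$ be a standard Gaussian vector in $\mathbb R^D$. For a symmetric tensor $T$ of order $p$, let $I_p(T)$ be the associated Hermite polynomial in $g$. The map $I_p$ is linear, $I_p(u^{\otimes p})=\mathrm{He}_p(\langle u,g\rangle)$ for unit $u$, and $\mathbb E I_p(T)^2=p!\|T\|^2$. Polynomials of different orders are orthogonal. We use the standard product formula, integration by parts and hypercontractivity for these polynomials [18, Chapter 2].

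Let $\mathcal V$ be the span of all $I_p(T)$ with $1\le p\le P$, where $T$ is symmetric and every matrix obtained by fixing all but two of its indices lies in $\mathcal L$. For $p=1$ there is no constraint. Thus $D\le\dim\mathcal V\le(D+1)^P$.

**Lemma 2.** *Let $0<\delta\le10^{-6}$ and $P\ge6\ln(1/\delta)$. If the formula is satisfiable, there are an event $\mathcal A$ of probability $\delta$ and an $f\in\mathcal V$ with $\|f\|_2=1$ and $\mathbb E[f\mathbf 1_{\mathcal A}]\ge0.3\sqrt\delta$.*

*Proof.* Let $uu^T\in\mathcal L$ with $\|u\|=1$, and put $x=\langle u,g\rangle$. Choose $z$ so that $\mathcal A=\{x\ge z\}$ has probability $\delta$. Then $1\le z^2\le2\ln(1/\delta)$. Let $c_p$ be the coefficients of $\mathbf 1_{\mathcal A}$ in the orthonormal Hermite basis in $x$, so $c_0=\delta$ and $\sum_pc_p^2=\delta$.

Put $\vartheta=1-z^{-2}$ and $x'=\vartheta x+\sqrt{1-\vartheta^2}\,x''$, where $x''$ is an independent standard Gaussian. If $x\ge z$ and $x''\ge1$, then $x'\ge z$. Consequently,

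$$\sum_p\vartheta^pc_p^2=\Pr[x\ge z,\ x'\ge z]\ge0.15\,\delta .$$

Since $\vartheta^P\le e^{-3}<0.05$, we get $\sum_{p=1}^Pc_p^2\ge0.1\delta-\delta^2\ge0.09\delta$. Let $f$ be the part of $\mathbf 1_{\mathcal A}$ of degrees $1,\dots,P$, normalized. It is a combination of the $I_p(u^{\otimes p})$, so it lies in $\mathcal V$. □

**Lemma 3.** *There is an absolute constant $C_0$ such that the following holds for all integers $q\ge2$ and $b\ge C_0P\log(Pq)$. If the formula is unsatisfiable, then every $f\in\mathcal V$ with $\|f\|_2=1$ satisfies $\|f\|_{2q}\le2\sqrt q$.*

*Proof.* Write $f=\sum_pI_p(T_p)$, so that $\sum_pp!\|T_p\|^2=1$.

We first bound the spectral norm of $T_p$, flattened into $l$ row indices and $p-l$ column indices, where $1\le l<p$. Split unit vectors $x,y$ on the two sides into blocks $x_\alpha,y_\beta\in\mathbb R^D$ by fixing all but one index. The corresponding slices $T_{\alpha\beta}$ of $T_p$ lie in $\mathcal L$. By Lemma 1 and Cauchy–Schwarz,

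$$|\langle T_p,x\otimes y\rangle|\le2^{-b/2}\sum_{\alpha,\beta}\|T_{\alpha\beta}\|_F\|x_\alpha\|\|y_\beta\|\le2^{-b/2}.$$

Hence the contraction of $T_p$ and $T_{p'}$ over $l\ge1$ indices satisfies $\|T_p\otimes_lT_{p'}\|\le2^{-b/2}$, unless $l=p=p'$.

Let $\Gamma=\langle\nabla f,\nabla\sum_pI_p(T_p)/p\rangle$. The product formula, with contractions symmetrized, gives

$$\Gamma=\sum_{p,p'}\sum_{l=1}^{\min(p,p')}p\,(l-1)!\binom{p-1}{l-1}\binom{p'-1}{l-1}I_{p+p'-2l}(T_p\otimes_lT_{p'}).$$

The terms with $l=p=p'$ sum to $1$. Therefore $\|\Gamma-1\|_2\le(2P)^{O(P)}2^{-b/2}$. Since $\Gamma$ has degree at most $2P$, hypercontractivity gives $\|\Gamma-1\|_q\le q^P\|\Gamma-1\|_2\le1$ when $C_0$ is large enough.

Finally, integration by parts and Hölder's inequality give

$$\mathbb Ef^{2q}=(2q-1)\,\mathbb E[f^{2q-2}\Gamma]\le(2q-1)\|f\|_{2q}^{2q-2}\|\Gamma\|_q .$$

Thus $\|f\|_{2q}^2\le4q$. □

These two lemmas explain the trade-off. In the satisfiable case, an event of probability about $1/q$ moves the mean of some $f$ by about $\sqrt q$. In the unsatisfiable case, only an event of exponentially small probability can do so.

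### 3.6 From polynomials to columns

*Proof of Theorem 1.* We may assume $\varepsilon\le1/4$. Given a formula with $\ell$ clauses, set

$$n=2^{\lceil\ell^{1-\varepsilon}\rceil},\qquad\delta=\frac1{10^6q},\qquad P=\lceil6\ln(1/\delta)\rceil,\qquad b=\lceil C_0P\log(Pq)\rceil .$$

Construct $\mathcal V$, and let $h=\dim\mathcal V$ and $R=1+h/\delta$. Both $P$ and $b$ are polylogarithmic in $\ell$, and $(1-\varepsilon)(1/2+\varepsilon)>1/2$. Hence

$$\log R\le\sqrt\ell\operatorname{polylog}\ell=o\big((\log n)^{1/2+\varepsilon}\big).\tag{2}$$

*Sampling.* Let $y(g)\in\mathbb R^h$ list the values at $g$ of an orthonormal basis of $\mathcal V$. The functions $\langle\theta,y(g)\rangle$ with $\|\theta\|=1$ are exactly the unit elements of $\mathcal V$, and $\mathbb E\|y(g)\|^2=h$.

Independently for $i=1,\dots,n$, draw $g_i$ and compute a point $y_i\in h^{-1}\mathbb Z^h$ within distance $1$ of $y(g_i)$. This requires only polynomially many bits of $g_i$ in expectation. If $\|y_i\|>R$, replace $y_i$ by $0$. Write $\bar y_S$ for the mean of the $y_i$ over $S$.

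Suppose the formula is satisfiable. Take $\mathcal A$ and $f=\langle\theta,y(g)\rangle$ from Lemma 2. Accounting for rounding and truncation,

$$\mathbb E[\langle\theta,y_i\rangle\mathbf 1_{\mathcal A}(g_i)]\ge0.3\sqrt\delta-\delta-\Pr[\|y(g)\|>R-1]^{1/2}\ge0.3\sqrt\delta-2\delta\ge0.29\sqrt\delta .$$

By (2) and Chebyshev's inequality, with probability $1-o(1)$ the set $S=\{i:g_i\in\mathcal A\}$ satisfies

$$|S|\ge\delta n/2,\qquad\|\bar y_S\|\ge0.2/\sqrt\delta=200\sqrt q.\tag{3}$$

Suppose instead that the formula is unsatisfiable. Fix a unit $\theta$, let $f=\langle\theta,y(g)\rangle$, and let $Z_i=(\langle\theta,y_i\rangle-5\sqrt q)_+\in[0,R]$. By Lemma 3,

$$\mathbb EZ_i\le\mathbb E(f-4\sqrt q)_+\le\frac{\mathbb Ef^{2q}}{(4\sqrt q)^{2q-1}}\le4\sqrt q\cdot4^{-q}.$$

Since $\mathbb Ee^{Z_i/R}\le e^{2\mathbb EZ_i/R}$, we have $\sum_iZ_i\le8n\sqrt q\,4^{-q}+3hR$ except with probability $e^{-3h}$. Take a union bound over a $1/2$-net of the unit sphere with at most $5^h$ points. With probability $1-o(1)$, every set $S$ then satisfies

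$$|S|\,\|\bar y_S\|\le2\big(5\sqrt q\,|S|+8n\sqrt q\,4^{-q}+3hR\big).$$

In particular,

$$\|\bar y_S\|\le20\sqrt q\quad\text{whenever }|S|\ge n2^{-q}+hR.\tag{4}$$

*The matrix.* Set

$$B=\Big\lceil h^2R^2\max\Big(\frac3\tau,\frac1{1-\tau}\Big)\Big\rceil,\qquad B_0=\lceil\tau B-40000\,qh^2\rceil,\qquad\alpha=\frac{B_0}B,\qquad\beta=\frac{h^2}B .$$

Since $40000q\le R^2$, we have $2\tau/3\le\alpha\le\tau$, $\beta R^2\le\alpha/2$ and $\alpha+\beta R^2\le1$.

Column $i$ has three parts:

- $B_0$ ones, in rows shared by all columns;
- the integer vector $hy_i$, in $h$ further shared rows;
- $B-B_0-h^2\|y_i\|^2$ ones, in rows of its own.

Every column has squared norm $B$. After normalization, the Gram matrix is $(\alpha+\beta\langle y_i,y_j\rangle)_{ij}$ plus a diagonal matrix with entries in $[0,1]$. We claim that

$$\alpha+\beta\|\bar y_S\|^2\le\rho(A_S)\le\alpha+2\beta\|\bar y_S\|^2+\frac1{|S|}.\tag{5}$$

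The lower bound comes from the Rayleigh quotient of the all-ones vector. In the upper bound, the diagonal contributes at most $1/|S|$. For the rest, every unit vector $(v_0,v)\in\mathbb R\times\mathbb R^h$ satisfies

$$\frac1{|S|}\sum_{i\in S}\big(\sqrt\alpha\,v_0+\sqrt\beta\langle v,y_i\rangle\big)^2\le\alpha-\frac\alpha2\|v\|^2+2\sqrt{\alpha\beta}\,\|v\|\|\bar y_S\|\le\alpha+2\beta\|\bar y_S\|^2 .$$

In the satisfiable case, (3) and (5) give $\mathrm{OPT}\ge n/(2\cdot10^6q)$.

In the unsatisfiable case, (4) and (5) show that every $S$ with $|S|\ge n2^{-q}+hR+1/\beta$ has

$$\rho(A_S)\le\tau+\beta(-40000q+1+800q+1)<\tau.$$

Thus $\mathrm{OPT}\le n2^{-q}+O_\tau(R^2)$, which is within the stated bound by (2).

The reduction takes time $n^{O(1)}=2^{o(\ell)}$. A polynomial-time distinguisher would therefore contradict rETH. □

## 4 ALGORITHMS

We now show that the exponential loss in Theorem 1 can be attained on every input.

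**Theorem 2.** *There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following guarantee. Given $n\ge2$ unit columns and $\tau\in(0,1]$, it returns a feasible set. With probability at least $1-e^{-n}$, this set has size at least*

$$\frac{n}{\log n}\,2^{-Cn/\mathrm{OPT}}.$$

We count arithmetic operations and, as is customary, treat eigendecompositions and Gaussian samples as exact. The degree of the polynomial does not depend on $\tau$ or $\mathrm{OPT}$.

If $\tau\le1/n$, the full column set is feasible. If $\tau=1$, it suffices to group parallel columns. So assume $1/n<\tau<1$. We run the procedure below for every $k\le n$ and keep the largest output, or a single column if there is none. We analyze the run with $k=\mathrm{OPT}$.

### 4.1 Parameters and outline

Set

$$\gamma=\frac1{32},\qquad d=\Big\lceil\frac{2^{20}n}k\Big\rceil,\qquad J=\Big\lceil\frac{4n}k\Big\rceil,\qquad L=1+\lfloor\log k\rfloor,\qquad s=\Big\lfloor\frac{n2^{-C_1d}}L\Big\rfloor .$$

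Note that $\gamma^2dk\ge1024n$. Let $E_0$ be spanned by the top $d$ eigenvectors of $AA^T$, or let $E_0=\mathbb R^m$ if $m\le d$. Let $\mathcal N$ be a $\gamma$-net of the unit sphere of $E_0$. All our nets have constant relative precision in dimension $O(d)$, so grids provide them with $2^{O(d)}$ points. Since $n/k\le d$, we can choose the absolute constant $C_1\ge1$ so that

$$s\le\min\Big\{\frac k4,\ \frac n{|\mathcal N|},\ \frac n{J^2},\ \frac{e^{-d}k}{96L}\Big\}.\tag{6}$$

The *score* of column $i$ at a nonzero vector $u$ is

$$\phi_i(u)=\langle u,a_i\rangle^2/\tau-\|u\|^2 .$$

To *test* $u$, we add up its $s$ largest scores. If the sum is nonnegative, the test *succeeds*: these $s$ columns are feasible, and we return them at once.

A unit vector is *$r$-alive* if its $k$ largest scores have mean at least $-r^2$. For unit vectors, $\operatorname{dist}(u,v)=\|uu^T-vv^T\|_2$ is the sine of the angle between their lines. It satisfies the triangle inequality.

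> **Algorithm 1** ZOOM
>
> **Input:** matrix $A$, threshold $\tau$, size $k$
>
> 1. If $s\le1$, return one column.
> 2. Test every vector in $\mathcal N$. Set $\mathcal C\leftarrow\mathcal N$ and $\eta\leftarrow2\gamma$.
> 3. While $\eta^2>(1-\tau)/k^2$:
>    - (a) Greedily choose $\eta$-alive members of $\mathcal C$ at pairwise distance more than $3\eta$, until no more can be added or $J$ have been chosen. Call this list $U$.
>    - (b) Test every $u\in U$, and test $u\pm u'$ for all distinct $u,u'\in U$.
>    - (c) Replace $\mathcal C$ by the union of the sets $\mathrm{REFINE}(u,4\eta)$ over $u\in U$ (Lemma 8). Halve $\eta$.
> 4. If some $u\in\mathcal C$ is $\eta$-alive, take its $k$ highest-scoring columns, delete one as in Lemma 7, and return the rest.

For the analysis, fix a feasible set $S^*$ of size $k$. Let $M=\frac1k\sum_{i\in S^*}a_ia_i^T$ have top eigenvalue $\tau^*\ge\tau$ and corresponding unit eigenvector $u^*$. If $\operatorname{dist}(u,u^*)\le r\le1$, then $u^TMu\ge\tau(1-r^2)$, and so

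$$\sum_{i\in S^*}\phi_i(u)\ge-kr^2.\tag{7}$$

In particular, such a $u$ is $r$-alive.

### 4.2 Finding a first approximation

**Lemma 4.** *If all tests in step 2 fail, then*

$$\theta^TM\theta\le\gamma^2\tau\quad\text{for every unit }\theta\perp E_0,\tag{8}$$

*and some member of $\mathcal N$ is within distance $2\gamma$ of $u^*$.*

*Proof.* Suppose (8) fails. Since $AA^T\succeq kM$, each of the top $d$ eigenvalues of $AA^T$ exceeds $\gamma^2\tau k$. The projections $a_i'$ of the columns onto $E_0$ then satisfy $\sum_i\|a_i'\|^2\ge1024\tau n$.

Assign each column to a net point $\theta$ with $\langle\theta,a_i\rangle^2\ge\|a_i'\|^2/2$. Split the columns assigned to each point into groups of size at most $s$. By (6), at most $|\mathcal N|+n/s\le2n/s$ groups are needed. Some group therefore has $\sum_i\langle\theta,a_i\rangle^2\ge256\tau s$, and the test of its net point succeeds. This contradiction proves (8).

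For a unit $\theta\perp E_0$, we have $\tau^*\langle\theta,u^*\rangle^2\le\theta^TM\theta\le\gamma^2\tau$. So $u^*$ is within distance $\gamma$ of a unit vector in $E_0$, and hence within $2\gamma$ of the net. □

### 4.3 Keeping the list short

A failed test carries information: it shows that many scores are close to zero.

**Lemma 5.** *Suppose $u$ is $r$-alive and its test fails. Then more than $k/2$ columns have $\phi_i(u)\ge-2r^2$, and $\sum_{i=1}^n\phi_i(u)_+\le kr^2$.*

*Proof.* Sort the scores in decreasing order. The first $s$ have a negative sum. Hence all later scores are negative, and those in positions $s+1,\dots,k$ sum to more than $-kr^2$. Fewer than $k/2$ of the latter can be below $-2r^2$.

Since $s\le k/4$, more than $k/2$ scores are at least $-2r^2$, and these include the first $s$. All positive scores are among the first $s$. Their sum is less than the sum of the negative parts there, which is at most $2sr^2\le kr^2$. □

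**Lemma 6.** *If $|U|=J$, some test in step 3(b) succeeds.*

*Proof.* Suppose the tests of all $u\in U$ fail. By Lemma 5, the sets $N_u=\{i:\phi_i(u)\ge-2\eta^2\}$ have total size at least $Jk/2\ge2n$. Their pairwise intersections therefore have total size at least $n$. So some pair satisfies $|N_u\cap N_{u'}|\ge2n/J^2\ge2s$.

On this intersection, both $|\langle u,a_i\rangle|$ and $|\langle u',a_i\rangle|$ are at least $\sqrt{\tau(1-2\eta^2)}$. For one of the two vectors $v=u\pm u'$, at least $s$ columns thus have $\langle v,a_i\rangle^2/\tau\ge4-8\eta^2$. Since $\operatorname{dist}(u,u')>3\eta$,

$$0<\|v\|^2\le2+2\sqrt{1-9\eta^2}\le4-9\eta^2 .$$

These $s$ columns have positive scores at $v$. □

### 4.4 Meeting the threshold

The next lemma is a quantitative form of [20, Lemma 1] for unit columns.

**Lemma 7.** *From any set $S$ of $k\ge2$ columns, one can efficiently delete a column so that the remaining set $S'$ satisfies*

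$$1-\rho(A_{S'})\le(1-k^{-2})\,(1-\rho(A_S)).$$

*Proof.* Let $\lambda\ge1$ be the top eigenvalue of $A_S^TA_S$, with unit eigenvector $x$. Delete a column $i$ with $x_i^2\le1/k$. The Rayleigh quotient of the remaining part of $x$ is

$$\frac{\lambda-2\lambda x_i^2+x_i^2}{1-x_i^2}\ge\lambda-\frac{\lambda-1}{k-1}.$$

Rearranging gives $1-\rho(A_{S'})\le\big(1-(k-1)^{-2}\big)(1-\lambda/k)$. □

### 4.5 Refining a candidate

This is the main step of the algorithm.

**Lemma 8.** *Let $0<r\le1/4$, and let $u$ be an $r$-alive vector whose test fails. There is a procedure $\mathrm{REFINE}(u,r)$, running in time $2^{O(d)}\operatorname{poly}(m,n,\log(1/r))$, that does one of the following.*

- *(a) It returns $2^{O(d)}$ unit vectors. If (8) holds and $\operatorname{dist}(u,u^*)\le r$, then one of them is within distance $r/8$ of $u^*$.*
- *(b) It performs random tests. With probability at least $1-e^{-n}$, one of them succeeds.*

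*Proof.* Define

$$z_i=\frac{\langle u,a_i\rangle}{\tau r}\big(a_i-\langle u,a_i\rangle u\big),\qquad\omega_i=1+\frac{\phi_i(u)_-}{r^2}.$$

Expanding the square gives, for every $v\perp u$,

$$\phi_i(u+rv)/r^2\ge2\langle z_i,v\rangle-\omega_i-\|v\|^2.\tag{9}$$

Thus $\omega_i$ acts as the cost of using column $i$, and $z_i$ is the direction in which its score improves.

Let $I=\{i:\omega_i\le3k\}$. Consider the compact convex sets

$$\mathcal W=\Big\{w\in\mathbb R_{>0}^I:\ w_i\le\frac1{\omega_i},\ \ \sum_{i\in I}\Big(\frac1{w_i}-\omega_i\Big)\le k\Big\},$$

$$\mathcal X=\{X\text{ symmetric on }u^\perp:\ 0\preceq X\preceq\mathrm{Id},\ \operatorname{tr}X\le d\},$$

and the bilinear function $\Phi(w,X)=\sum_{i\in I}w_iz_i^TXz_i$. By the minimax theorem, $\min_w\max_X\Phi=\max_X\min_w\Phi$. We solve both convex programs to additive error $\gamma^2dk/4$ by the ellipsoid method. This yields at least one of the following:

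- (a) a vector $w\in\mathcal W$ with $\Phi(w,X)\le\gamma^2dk$ for all $X\in\mathcal X$;
- (b) a matrix $X\in\mathcal X$ with $\Phi(w,X)\ge\gamma^2dk/2\ge512n$ for all $w\in\mathcal W$.

*Case (a): searching a subspace.* The top $d$ eigenvalues of $Z=\sum_{i\in I}w_iz_iz_i^T$ sum to at most $\gamma^2dk$, so every other eigenvalue is at most $\gamma^2k$. Let $F$ be spanned by $u$, $E_0$ and the top $d$ eigenvectors of $Z$ (all of them if there are fewer). Take a $\gamma r$-net of the ball of radius $2r$ about $u$ in $F$, normalize its points, and return them.

Assume (8) and $\operatorname{dist}(u,u^*)\le r$. By (7) and Lemma 5, $\sum_{i\in S^*}\phi_i(u)_-\le2kr^2$. Therefore $\sum_{i\in S^*}\omega_i\le3k$. It follows that $S^*\subseteq I$ and $\sum_{i\in S^*}1/w_i\le4k$.

Let $\theta\perp F$ be a unit vector. By Cauchy–Schwarz,

$$|\theta^TMu|=\frac{\tau r}k\Big|\sum_{i\in S^*}\langle z_i,\theta\rangle\Big|\le\frac{\tau r}k\sqrt{4k\cdot\theta^TZ\theta}\le2\gamma\tau r .$$

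Choose the sign of $u^*$ so that $u^*=\mu u+\Delta$, where $0\le\mu\le1$, $\Delta\perp u$ and $\|\Delta\|\le r$. By (8),

$$|\theta^TM\Delta|\le\sqrt{\theta^TM\theta}\,\sqrt{\Delta^TM\Delta}\le\gamma\tau^*r .$$

Since $Mu^*=\tau^*u^*$, these two bounds give $|\langle\theta,u^*\rangle|\le3\gamma r$.

The projection of $u^*$ onto $F$ is thus within $3\gamma r$ of $u^*$. It is also within $\|u^*-u\|\le2r$ of $u$. Some net point is therefore within $4\gamma r=r/8$ of $u^*$, and so is the line it spans.

*Case (b): choosing a step length.* Put $\sigma_i=(z_i^TXz_i)^{1/2}$. For each of the $L$ powers of two $t\in[1,k]$, let

$$H_t=\{i\in I:\ t\sigma_i\ge\omega_i,\ \ \sigma_i\ge18t\}.$$

We claim that some such $t$ satisfies

$$\sum_{i\in H_t}\sigma_i\ge kt/L.\tag{10}$$

Suppose not. Set $w_i=1/(\omega_i+\sigma_i)$ for $i\in H_1$, and $w_i=1/\omega_i$ otherwise. Since (10) fails at $t=1$, we have $w\in\mathcal W$. We bound $\Phi(w,X)=\sum_iw_i\sigma_i^2$.

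The columns with $\sigma_i^2\le324\omega_i$ contribute at most $324n$. For each other column, let $t_i\ge1$ be the least power of two with $t_i\sigma_i\ge\omega_i$.

- If $t_i=1$, then $\sigma_i>18$. So $i\in H_1$ and $w_i\sigma_i^2\le\sigma_i$.
- If $t_i\ge2$, then $t_i<2\omega_i/\sigma_i$. This gives $t_i<\sqrt{\omega_i}/9\le k$ and $\sigma_i/t_i>162$, so $i\in H_{t_i}$. It also gives $w_i\sigma_i^2\le\sigma_i^2/\omega_i<2\sigma_i/t_i$.

Consequently,

$$\Phi(w,X)\le324n+\sum_t\frac2t\sum_{i\in H_t}\sigma_i\le324n+2k<512n .$$

This contradicts (b), and proves (10).

*Case (b): taking a random step.* Fix $t$ satisfying (10). Let $g$ be a standard Gaussian vector in $u^\perp$, put $v=tX^{1/2}g/\sqrt d$, and test both $u+rv$ and $u-rv$.

For $i\in H_t$, let $\mathcal E_i$ be the event that $\langle z_i,v\rangle\ge t\sigma_i$ and $\|v\|\le3t$. To bound its probability, write $g=g_1e+g'$, where $e=X^{1/2}z_i/\sigma_i$ is a unit vector and $g'\perp e$. Since $X\preceq\mathrm{Id}$, the event $\mathcal E_i$ holds whenever

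$$\sqrt d\le g_1\le\sqrt d+1\qquad\text{and}\qquad\|X^{1/2}g'\|^2\le2d .$$

These two conditions are independent. The second has probability at least $1/2$ because $\operatorname{tr}X\le d$. As $d\ge2^{20}$, we get $\Pr[\mathcal E_i]\ge\exp(-d)$.

On $\mathcal E_i$, inequality (9) and the definition of $H_t$ give

$$\phi_i(u+rv)/r^2\ge2t\sigma_i-\omega_i-9t^2\ge t\sigma_i/2 .$$

Let $Y=\sum_{i\in H_t}\mathbf 1_{\mathcal E_i}t\sigma_i/2$ and $Y_0=\sum_{i\in H_t}t\sigma_i/2$. Then $0\le Y\le Y_0$ and $\mathbb EY\ge e^{-d}Y_0$. Hence $Y\ge e^{-d}Y_0/2$ with probability at least $e^{-d}/2$. In that event $\|v\|\le3t$, and (10) and (6) give

$$\sum_i\phi_i(u+rv)_+\ge\frac{e^{-d}kt^2r^2}{4L}\ge24st^2r^2.\tag{11}$$

We show that one of the two tests then succeeds. By Lemma 5, at least $2s$ columns have $\omega_i\le3$.

If $s$ of these have $\langle z_i,v\rangle\le-6t^2$, then by (9) their scores at $u-rv$ are nonnegative, and that test succeeds.

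Otherwise, (9) shows that at least $s$ of them have score at least $-24t^2r^2$ at $u+rv$. So each of the $s$ largest scores at $u+rv$ is at least $-24t^2r^2$. These $s$ scores are either all positive, or they include every positive score. By (11), their sum is nonnegative in both cases.

We repeat the experiment $\lceil2ne^d\rceil$ times. All trials fail with probability at most $e^{-n}$, in which case we abandon the run. □

### 4.6 Correctness and complexity analysis

*Proof of Theorem 2.* We first check that every output is feasible. This is immediate for a single column and for a successful test. In step 4, the $k$ selected columns have CRO at least $\tau(1-\eta^2)\ge\tau-(1-\tau)/k^2$. By Lemma 7, the remaining $k-1$ columns satisfy

$$1-\rho\le(1-k^{-2})(1+k^{-2})(1-\tau)\le1-\tau .$$

Now take $k=\mathrm{OPT}$ and suppose $s\ge2$. If case (b) of Lemma 8 ever occurs, the run ends there, and it returns $s$ columns with probability at least $1-e^{-n}$.

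Suppose that case (b) never occurs and that no test succeeds. We claim that $\mathcal C$ always contains a vector within distance $\eta$ of $u^*$. Lemma 4 gives this initially, together with (8). In each round, this vector is $\eta$-alive by (7). By Lemma 6, $|U|<J$, so $U$ is maximal and has a member within $3\eta$ of that vector. This member is within $4\eta$ of $u^*$. Lemma 8(a), with $r=4\eta\le1/4$, then produces a vector within $\eta/2$ of $u^*$, which proves the claim. Step 4 therefore finds an $\eta$-alive vector and returns $k-1\ge s$ columns.

With the stated probability, the output thus has size at least

$$\max(1,s)\ge\frac{n2^{-C_1d}}{2L}\ge\frac n{\log n}\,2^{-Cn/k}$$

for a suitable absolute constant $C$.

For the running time, step 1 is passed only if $2^{C_1d}\le n$. Every factor $2^{O(d)}$ is then polynomial in $n$. There are $O(\log(n/(1-\tau)))$ rounds, each with at most $J$ calls to REFINE. □

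The algorithm can be run on any vectors with Gram matrix $A^TA$. Theorem 2 therefore also covers the kernel version proposed in [20], for every PSD kernel with unit diagonal.

### 4.7 The transition

**Corollary 1.** *Fix a rational $\tau\in(0,1)$ and $\varepsilon\in(0,1/2)$. There are constants $c,C_\varepsilon>0$ such that, for large $n$:*

1. *If $\mathrm{OPT}\ge C_\varepsilon n/\log n$, a feasible set of size $n^{1-\varepsilon}$ can be found in randomized polynomial time.*
2. *Under rETH, no randomized polynomial-time algorithm finds a feasible set of size $2^{(\log n)^{1/2+\varepsilon}}$ whenever $\mathrm{OPT}\ge cn/\log n$.*
3. *Under rETH, Problem 1 has no randomized polynomial-time $n^{1-\varepsilon}$-approximation.*

*Proof.* For part 1, apply Theorem 2 with $C_\varepsilon=2C/\varepsilon$. For parts 2 and 3, apply Theorem 1 with $q=\lfloor\log n\rfloor$ and with $\varepsilon/2$ in place of $\varepsilon$. The size of the returned set would distinguish the two cases. □

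## 5 CONCLUSIONS AND FUTURE WORK

If one factor explains $k$ of $n$ normalized variables to a given standard, then $n\,2^{-O(n/k)}/\log n$ variables meeting the same standard can be found in polynomial time. Under rETH, the exponent is optimal up to a constant factor, and the largest-subset problem of [20] cannot be approximated within $n^{1-\varepsilon}$.

Several questions remain. We have not determined the right logarithmic factor when $k=\Omega(n)$. The lower bound applies with or without normalization, but the algorithm uses unit columns, and its constants are too large for practical use. It would also be interesting to replace rETH by an assumption about NP. Our reduction needs superpolynomial size only because of the dimension $D$ in Lemma 1, so stronger hardness for finding a rank-one matrix in a subspace would carry over.
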